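# Exact Quantized Average Consensus with Transmission Stopping over Lossy Directed Links without Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider anonymous deterministic nodes with integer initial values on a fixed strongly connected digraph. Each node knows its out-degree and has no global information. Links may drop, delay, reorder and duplicate packets, and they give no feedback. We assume that they are fair: a packet sent infinitely often on a link arrives infinitely often. If every link is numbered by its sender, or every link by its receiver, we show that the nodes can obtain the exact average in finite time and then cease all transmissions. For $n$ nodes with values of magnitude at most $M$, a packet sent at step $k$ has $O(\log(nM)+\log\log k)$ bits. With unit delays, and fewer than $B$ losses of any one packet on a link, the network is silent after $O(Bnm\Delta)$ steps, where $m$ is the number of links and $\Delta$ is the diameter. We also prove two limitations. Without link numbers, exact averaging is impossible. Moreover, no algorithm that stops can keep its packets bounded, even on two nodes, although bounded packets suffice if links do not duplicate.

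## I. INTRODUCTION

In distributed averaging, each node of a network holds a number and must learn the average of all these numbers. Devices with limited bandwidth and energy should do so with short messages, in finitely many steps, and should then stop transmitting. Rikos and Hadjicostis [1] achieved these goals on strongly connected digraphs with reliable links. Their algorithms move integer masses through the network and add them when they meet. They list unbounded delays and packet drops as directions for future work.

Packet drops on directed links cause two difficulties. The first concerns exactness. A lost mass is never counted, while a retransmitted mass may be counted twice. A receiver cannot simply discard repeated packets, since two anonymous neighbors may have sent equal masses.

The second concerns stopping. A sender is not told whether its packet arrived. Any confirmation must return through the rest of the network, where it can be lost or confused with a confirmation meant for an identical node. A receiver may not even know that one of its incoming links exists.

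In this paper, we overcome both difficulties for deterministic anonymous nodes that know their out-degrees and communicate over fair links. Our results are the following.

1. In the model of [1], where a node numbers its outgoing links, the exact average can be computed with $O(\log(nM))$-bit packets despite drops, delays, reordering and duplication (Proposition 1).
2. With one counter of $O(\log\log k)$ bits, all transmissions also cease (Proposition 2). If delays are one step and losses are bounded by $B$, this takes $O(Bnm\Delta)$ steps (Proposition 3).
3. The guarantees of item 2 also hold when nodes broadcast and receivers number their incoming links (Proposition 4). When neither end numbers the links, exact averaging is impossible (Proposition 5).
4. Stopping requires packets of unbounded length, even on a fixed network of two nodes (Proposition 6). If links do not duplicate, bounded packets and memory suffice (Proposition 7).

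Our algorithms do not move mass. The nodes acquire labels, possibly shared, in such a way that all labels are eventually held by equally many nodes. The average over labels is then the average over nodes, and repeated packets are harmless. To stop, each node checks one certificate per known incoming link. The certificates contain balanced positive weights, so all checks can succeed only if every link of the network is accounted for.

Section II discusses earlier work, and Sections III and IV give the model and the problem. Sections V–VII present and analyze the algorithms. Section VIII contains the impossibility results and a comparison with [1].

## II. LITERATURE REVIEW

For *reliable* links, randomized quantized averaging was studied in [2], [3], and deterministic averaging by finite automata on bidirectional graphs in [4]. Exact averaging on digraphs with transmission stopping appears in [1], [5]. The bound of $O(nm^2)$ steps stated in [1] rests on a property of round-robin forwarding that fails on general digraphs (see Remark 2).

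For *unreliable* links, plain push-sum generally converges to a wrong value [6]. Running sums [7] remove this error without feedback, provided receivers distinguish their in-neighbors. Convergence is then asymptotic and transmissions continue forever. The methods in [8], [9] use feedback channels. History-tree algorithms for directed dynamic networks [10] tell each sender its current out-degree, which under packet drops is also a form of feedback. Duplicate-insensitive sketches [11] give randomized approximations. Stopping over lossy links was studied in [12] for processes with identifiers. We know of no earlier deterministic algorithm for anonymous digraphs that is exact and stops under packet drops without feedback.

Several known ideas enter our proofs.

- The rule that a node gives up its label to a stronger claimant comes from Mazurkiewicz's enumeration algorithm [13], adapted to reliable message passing in [14]. We add a *witness*, which lets nodes compare neighborhoods through short packets of unknown origin.
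- With numbered outgoing links, classes of indistinguishable nodes have equal sizes. This belongs to the theory of graph fibrations [15] and is used for averaging over reliable links in [16].
- Receivers that cannot identify links were considered in [17], and receivers that cannot count equal messages in [18].
- Our stopping test is a local certificate in the sense of [19].
- Proposition 6 is related in spirit to impossibility results for bounded alphabets on channels that reorder and duplicate [20].

## III. NOTATION AND MATHEMATICAL BACKGROUND

The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with nodes $v_1,\dots,v_n$, where $n\ge2$. It has $m\ge n$ links and diameter $\Delta$. The out-degree of $v_j$ is $\mathcal D_j^+$. Node indices are used only in the analysis.

All nodes run the same deterministic program. At each step $k=1,2,\dots$, a node receives a finite multiset of packets, updates its variables, and sends at most one packet on each outgoing link. We distinguish three interfaces.

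- **(S) Sender numbering.** As in [1], node $v_j$ numbers its outgoing links $0,\dots,\mathcal D_j^+-1$ and may send different packets on them. A receiver is not told on which link a packet arrived.
- **(R) Receiver numbering.** A node sends the same packet on all outgoing links. The incoming links of each node are numbered consecutively from $0$, and a packet arrives together with the number of its link.
- **(N) No numbering.** Nodes broadcast as in (R) and receive as in (S).

A *packet* is a finite string, and each transmission of it is a *copy*. Every copy is delivered unchanged a finite number of times, possibly zero, at arbitrary later steps. A link is *fair* if every packet sent on it infinitely often is delivered on it infinitely often. These are the fair-loss links of [21]. An execution is *admissible* if all links are fair.

Time bounds require a quantitative assumption. An admissible execution is *$B$-reliable after step $k_1$* if both of the following hold:

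1. Everything that arrives at a step $k>k_1$ was sent at step $k-1$.
2. On each link, the first $B$ copies of a packet sent at steps $k\ge k_1$ are not all lost.

Nothing is assumed about the steps before $k_1$.

## IV. PROBLEM FORMULATION

Node $v_j$ has an initial value $y_j\in\mathbb Z$ with $|y_j|\le M$, where $M\ge1$. It knows only $y_j$ and $\mathcal D_j^+$. In particular, it knows neither its in-degree nor any bound on $n$, $M$ or $B$. It maintains integer state variables $y_j^s,z_j^s$ and the estimate $q_j^s=y_j^s/z_j^s$.

An execution reaches *exact average consensus* if, from some step on, every node has

$$q_j^s=q:=\frac1n\sum_{l=1}^n y_l .$$

It *stops* if only finitely many transmissions occur. As in [1], a silent node continues to listen.

## V. QUANTIZED AVERAGING ALGORITHM WITH SHARED LABELS

In this section and the next we use interface (S). We first obtain the average without attempting to stop.

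### A. Distributed Algorithm with Shared Labels

Node $v_j$ has an *epoch* $e_j$ and a *label* $\lambda_j\le e_j$. It also keeps the following variables.

- A set $R_j$ of *records*. The record $(a,p,b)$ says that link $p$ of some node labelled $a$ leads to a node labelled $b$.
- A *witness* $w_j$, which is a record or the symbol $0$. Records are ordered lexicographically, and $0$ precedes them all.
- A table $C_j$ of *claims*, indexed by labels.

The node's own claim is $(w_j,y_j,\mathcal D_j^+)$, and claims are ordered lexicographically. The entry $C_j(\lambda_j)$ always equals the node's own current claim. For $a\ne\lambda_j$, the entry $C_j(a)$ is the greatest claim for $a$ received in the current epoch, if there is one.

To *enter epoch $e$*, the node sets $e_j=e$, $w_j=0$ and $R_j=\emptyset$, and erases all entries of $C_j$ other than its own claim.

The *list* of $v_j$ consists of these packets:

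- HELLO$(e_j,\lambda_j,p)$, where $p$ is the number of the link on which it is sent;
- LINK$(e_j,r)$ for each $r\in R_j$;
- CLAIM$(e_j,a,C_j(a))$ for each entry of $C_j$.

**Algorithm 1: Quantized Average Consensus with Shared Labels**

**Initialization.** Each node takes label $1$ and enters epoch $1$.

**Iteration.** At each step, node $v_j$ does the following.

**Step 1. Receiving.** It handles the received packets one at a time, in lexicographic order. A packet whose epoch is below $e_j$ is discarded. If the epoch is above $e_j$, the node first enters that epoch, keeping its label. It then acts as follows.

- (a) On HELLO$(e_j,a,p)$, it adds $(a,p,\lambda_j)$ to $R_j$.
- (b) On LINK$(e_j,r)$ with $r\notin R_j$, it adds $r$ to $R_j$. If, in addition, the last entry of $r$ is $\lambda_j$, it sets $w_j=\max\{w_j,r\}$.
- (c) On CLAIM$(e_j,a,\gamma)$ with $a\ne\lambda_j$, it updates $C_j(a)$.
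- (d) On CLAIM$(e_j,\lambda_j,\gamma)$ with $\gamma$ greater than its own claim, it takes label $e_j+1$ and enters epoch $e_j+1$.

**Step 2. Processing.** It sets $y_j^s$ to the sum of the initial values in the entries of $C_j$, and $z_j^s$ to the number of entries.

**Step 3. Transmitting.** If it has no unfinished list, it builds one from its current variables. It sends the next packet of the list on every outgoing link.

Thus the witness is the greatest record into the node's own label that the node first learned from someone else.

**Example 1.** Consider the directed ring with values $9,3,9,3$ from [1]. Without losses, the nodes with value $3$ receive a greater claim for label $1$ and take label $2$. All nodes then obtain the records $(1,0,2)$ and $(2,0,1)$ and the estimate $12/2$.

Suppose instead that losses make one holder of label $2$ learn $(1,0,2)$ from a LINK packet. Its witness becomes nonzero, so the other holder eventually takes a new label. By the results below, the process ends with four labels and the estimate $24/4$. $\square$

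### B. Finite Time Convergence Analysis

A node has only one label in each epoch. Hence each link produces at most one record per epoch, which we call *the record of that link*. In particular, $|R_j|\le m$.

**Lemma 1.** *If $e$ is the greatest epoch present in the network, then each of the labels $1,\dots,e$ is held by some node. Consequently, $e\le n$.*

*Proof.* The first node to enter an epoch $a\ge2$ does so from epoch $a-1$ by rule (d), and it takes label $a$. So each label $a\le e$ has been held at some time.

Consider all pairs (epoch, own claim) that nodes have had so far while holding $a$, ordered lexicographically. The pair of a node never decreases while it holds $a$. A node gives up $a$ only when it receives a claim for $a$ whose pair exceeds its own, and every such pair originated at a holder of $a$. Therefore a node that attained the greatest pair so far still holds $a$. $\square$

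For the rest of this section, assume that the fair links form a strongly connected spanning subgraph. We call the network *settled* if all nodes have the same epoch $e$, the same set $R$ and the same table $C$, and $R$ contains the record of every fair link.

**Lemma 2.** *If every node sends infinitely many lists, then the network is settled from some step on.*

*Proof.* There are at most $n$ epochs. Within an epoch, the sets $R_j$, the witnesses and the table entries only increase, and they have finitely many possible values. So all these variables are eventually constant.

After that, consider a fair link from $v_i$ to $v_j$. Every packet in the list of $v_i$ reaches $v_j$ and changes nothing. Hence $e_j\ge e_i$, and strong connectivity makes all epochs equal.

The HELLO packet now shows that $R_j$ contains the record of the link. The LINK packets give $R_i\subseteq R_j$. The CLAIM packets give $C_j(a)\ge C_i(a)$ for each entry of $C_i$. For $a=\lambda_j$, this last inequality holds because rule (d) is not triggered. Strong connectivity turns the inclusions and inequalities into equalities. $\square$

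In a settled network, let $\mathcal V_a$ be the set of holders of label $a$. Each has own claim $C(a)$, so they share a value $\bar y_a$ and an out-degree $d_a$.

**Lemma 3.** *In a settled network, the following hold.*

1. *For every $(a,p,b)\in R$, every node of $\mathcal V_b$ has an incoming link numbered $p$ from a node of $\mathcal V_a$.*
2. *The sets $\mathcal V_1,\dots,\mathcal V_e$ have equal sizes.*
3. *For each pair $(a,p)$, at most one record in $R$ begins with $a,p$.*

*Proof.* The nodes of $\mathcal V_b$ have a common witness. Suppose it is a record $r$, which necessarily ends in $b$. The first node to store $r$ in epoch $e$ did so by rule (a), so it belongs to $\mathcal V_b$. That node never applies rule (b) to $r$, and its witness cannot be $r$. This contradiction shows that the common witness is $0$. Hence every node of $\mathcal V_b$ obtained every record ending in $b$ from a HELLO packet. This proves part 1.

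Fix $(a,p,b)\in R$. Assign to each node of $\mathcal V_b$ a node of $\mathcal V_a$ whose link $p$ leads to it. A link has only one receiver, so the assignment is injective and $|\mathcal V_b|\le|\mathcal V_a|$. By Lemma 1 and strong connectivity, any label can be reached from any other along records. Thus all sizes are equal, which proves part 2.

The assignment is therefore bijective. So link $p$ of every node of $\mathcal V_a$ leads into $\mathcal V_b$, which proves part 3. $\square$

**Proposition 1.** *Under interface (S), suppose that the fair links form a strongly connected spanning subgraph. Then there is a divisor $\alpha$ of $n$ such that, from some step on, Algorithm 1 gives every node*

$$y_j^s=\frac1\alpha\sum_{l=1}^n y_l,\qquad z_j^s=\frac n\alpha .$$

*Packets have $O(\log(nM))$ bits, and each node stores $O(m\log(nM))$ bits.*

*Proof.* By Lemmas 2 and 3, eventually each label is held by exactly $\alpha=n/e$ nodes, all with the same value. Hence $\alpha\sum_a\bar y_a=\sum_l y_l$. The size bounds follow from $e\le n$ and $|R_j|\le m$. $\square$

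## VI. EVENT-TRIGGERED QUANTIZED AVERAGING ALGORITHM WITH TRANSMISSION STOPPING

We now assume that all links are fair. We add a local test which, if passed by all nodes, guarantees that their estimates are exact. A node that has not passed the test keeps the network transmitting.

### A. Event-Triggered Distributed Algorithm with Balanced Certificates

Let $v_j$ be in epoch $e$. View $R_j$ as a multigraph on $\{1,\dots,e\}$, with an arc from $a$ to $b$ for each record $(a,p,b)$. We call the data of $v_j$ *complete* if:

- $C_j$ has an entry for each $a\le e$, say with value $\bar y_a$ and out-degree $d_a$;
- $R_j$ consists of exactly one record $(a,p,\cdot)$ for each $a\le e$ and $0\le p<d_a$;
- the multigraph is strongly connected.

From complete data, the node computes $S=\sum_a\bar y_a$ and integers $f_r>0$ and $g_r$, for $r\in R_j$, such that every label $a$ satisfies

$$\sum_{r\text{ out of }a}f_r-\sum_{r\text{ into }a}f_r=0, \tag{1}$$

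$$\sum_{r\text{ out of }a}g_r-\sum_{r\text{ into }a}g_r=e\bar y_a-S. \tag{2}$$

To obtain $f$, choose a directed cycle through each arc, and let $f_r$ count the chosen cycles containing $r$. To obtain $g$, choose a spanning tree directed toward label $1$. On the tree arc leaving $a$, let $g_r$ be the sum of $e\bar y_b-S$ over the subtree of $a$. On other arcs, let $g_r=0$. Equation (2) holds at the root because its right-hand sides sum to zero.

All choices follow a fixed rule that depends only on the records and the values $\bar y_a$. Note that $f_r\le m$ and $|g_r|\le2n^2M$.

For $r=(a,p,b)$, let

$$\pi_r=\mathrm{CERT}(e,a,p,S,f_r,g_r).$$

The *certificate* of $v_j$ has two parts. On link $p$, the node *offers* the packet $\pi_r$ with $r=(\lambda_j,p,\cdot)$. It *expects* the packets $\pi_r$ for all $r$ into $\lambda_j$. These expected packets are distinct.

A node computes its certificate at most once per epoch and does not revise it. It is *satisfied* if it has a certificate and has received all expected packets. Entering an epoch erases the certificate and all stored CERT packets.

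Below, $\nu(s)$ denotes the exponent of the greatest power of $2$ dividing $s$. It takes every nonnegative integer value infinitely often.

**Algorithm 2: Quantized Average Consensus with Transmission Stopping**

**Initialization.** As in Algorithm 1. Each node also sets $y_j^s=y_j$, $z_j^s=1$ and a counter $c_j=0$.

**Iteration.** At step $k$, node $v_j$ does the following.

**Step 1. Receiving.** It performs Step 1 of Algorithm 1. CERT packets obey the same epoch rule and are stored. On a packet WAKE$(c)$, which has no epoch, it sets $c_j=\max\{c_j,c\}$.

**Step 2. Processing.** If its data are complete and it has no certificate, it computes one and sets $y_j^s=S$ and $z_j^s=e_j$. Then, if it is not satisfied, it sets $c_j=\max\{c_j,\lceil\log_2k\rceil+1\}$.

**Step 3. Event Trigger Conditions.** The node is *active* if $k\le2^{c_j}$, or if $c_j$ increased during this step.

**Step 4. Transmitting.** If active, it performs Step 3 of Algorithm 1. Its $s$-th list additionally contains the offered CERT packet (if any), WAKE$(c_j)$ and WAKE$(\min\{c_j,\nu(s)\})$.

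The first WAKE packet spreads a deadline quickly. The second is needed because fairness says nothing about a packet that is sent only finitely often.

### B. Deterministic Convergence Analysis

The next lemma does not assume that different nodes computed their certificates from the same data, or that their data describe the actual digraph.

**Lemma 4.** *If all nodes are satisfied at the end of a step, then $q_j^s=q$ for every node.*

*Proof.* Let $e$ be the greatest epoch and let $\mathcal U$ be the set of nodes in that epoch. Every sender of a packet of epoch $e$ belongs to $\mathcal U$. Each link with sender in $\mathcal U$ has exactly one offered packet of epoch $e$. Give the link the weights $f$ and $g$ written in that packet.

For each node of $\mathcal U$ and each packet it expects, select a link on which that packet arrived. No link is selected twice, since a link has one receiver and one offered packet.

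By (1), the total $f$-weight that a node expects equals the total it offers. Summing over $\mathcal U$, the selected links have the same total $f$-weight as all links with sender in $\mathcal U$. The weights are positive, so every link with sender in $\mathcal U$ is selected.

In particular, no link leaves $\mathcal U$, and strong connectivity gives $\mathcal U=\mathcal V$. The two ends of each link agree on $S$, so $S$ is common to all nodes.

Now sum (2) over all nodes, each at its own label. Each link contributes its weight $g$ once with each sign. Hence

$$0=\sum_{j=1}^n(ey_j-S),$$

which gives $q_j^s=S/e=q$. $\square$

**Lemma 5.** *Suppose that all links are fair and the network is settled at the end of some step. Then $e$, $R$ and $C$ never change again. Every node has a certificate, and it is permanently satisfied once the packets offered by its in-neighbors have arrived.*

*Proof.* The set $R$ already contains the record of every link. Each claim made for label $a$ in epoch $e$ is at most the present claim of its author, which is $C(a)$. So no packet can change $e$, $R$ or $C$.

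By Lemmas 1 and 3, the common data are complete, so every node has a certificate. A node may have computed it earlier in epoch $e$. Its values $\bar y_a,d_a$ at that time came from holders of $a$, so they were the final ones. Its records formed a subset of $R$ of size $\sum_a d_a=|R|$. Thus all certificates come from the same records and values. By part 1 of Lemma 3, each expected packet is offered on some incoming link. $\square$

**Proposition 2.** *Under interface (S), every admissible execution of Algorithm 2 reaches exact average consensus and stops. A packet sent at step $k\ge 3$ has $O(\log(nM)+\log\log k)$ bits.*

*Proof.* A satisfied node becomes unsatisfied only by entering a new epoch. By Lemma 1, each node is therefore eventually always satisfied or eventually always unsatisfied.

Suppose some node is eventually always unsatisfied. Its counter tends to infinity. Any node whose counter tends to infinity is active infinitely often, so it sends infinitely many lists. For every $c$, it sends WAKE$(c)$ infinitely often. By fairness, the counters of its out-neighbors also tend to infinity. By strong connectivity, every node sends infinitely many lists. Lemmas 2 and 5 then make every node permanently satisfied, a contradiction.

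So all nodes are eventually always satisfied, and Lemma 4 gives exact consensus. From then on, the greatest counter value does not grow. Each counter increases only finitely often, and eventually $k>2^{c_j}$ for all $j$. Hence transmissions cease.

The size bound follows from Lemma 1, the bounds on $f_r$ and $g_r$, and $c_j\le\lceil\log_2k\rceil+1$. $\square$

### C. Bound on the Number of Steps

Every list has at most $L=m+2n+4$ packets. Define

$$\tau=(B+1)L,\qquad T=\big(2\Delta+n(3\Delta+2)\big)\tau,\qquad K=\max\{k_1,T\}.$$

**Proposition 3.** *In an execution of Algorithm 2 that is $B$-reliable after step $k_1$, all estimates are exact from step $6K$ on, and nothing is sent after step $30K$. Here $K=O(k_1+Bnm\Delta)$.*

*Proof.* We repeatedly use the following fact. Suppose a node is active throughout $[k,k+\tau]$, where $k\ge k_1$, and every list it builds after step $k$ in this interval contains a given packet. Then that packet has been delivered by step $k+\tau$. Indeed, the node finishes its current list and sends $B$ further lists in time.

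*(i) Progress within an epoch.* Suppose all nodes are active for an interval of $(3\Delta+2)\tau$ steps after $k_1$, during which the greatest epoch $e$ does not change.

- Within $\Delta\tau$ steps, HELLO packets bring all nodes into epoch $e$.
- Within $\tau$ more steps, the record of every link is stored by its receiver.
- Within $\Delta\tau$ more steps, every node has all records. Witnesses and own claims are then constant.
- Within $\Delta\tau$ more steps, the greatest claim for each label is in every table. A holder with a smaller claim would have entered epoch $e+1$ on receiving it.

The network is now settled. By Lemma 5, all nodes are permanently satisfied within $\tau$ more steps.

*(ii) If a node is unsatisfied at a step $k\ge K$, then all nodes are permanently satisfied by step $k+T$.* Let $c=\lceil\log_2k\rceil+1$. That node has counter $c$, and any node with counter at least $c$ remains active through step $2k\ge k+T$. Until then, no counter exceeds $c+1$. Such a counter therefore changes at most once, and a value of at least $c$ crosses each outgoing link within $2\tau$ steps.

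Thus all nodes are active throughout $[k+2\Delta\tau,\,k+T]$. This period consists of $n$ intervals of the length used in (i). The greatest epoch increases at most $n-1$ times, so (i) applies to one of them.

*(iii) If $K'\ge K$ and all nodes are satisfied throughout $[K',5K']$, then they remain satisfied and are silent after step $5K'$.* During this interval, all counters satisfy $2^{c_j}<4K'$. So in $[4K',5K']$ a node transmits only when its counter increases.

There are at most $n\log_2(4K')$ increases. This is less than $K'$, because $K'\ge20n^2$ and $\log_2(4K')\le2\sqrt{K'}$. Hence at some step of $[4K',5K']$ nothing is sent. Nothing arrives at the next step, and the network stays satisfied and silent forever.

If all nodes are satisfied throughout $[K,5K]$, apply (iii) with $K'=K$. Otherwise, (ii) makes them permanently satisfied by step $6K$, and (iii) applies with $K'=6K$. Lemma 4 gives exactness in both cases. $\square$

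**Remark 1.** Suppose each copy is lost independently with a fixed probability $\rho<1$ and otherwise arrives at the next step. The proof uses the bound on losses only up to step $30K$. By then, at most $30mK$ pairs (link, packet) have been used. Each loses its first $B$ copies with probability at most $\rho^B$. A union bound with $B=O(\log(n/\delta))$ shows that, with probability at least $1-\delta$, the network is exact and silent after $O(nm\Delta\log(n/\delta))$ steps. The constant depends on $\rho$, which the nodes need not know.

## VII. QUANTIZED AVERAGING WITH BROADCAST TRANSMISSIONS

Interface (R) is the setting of running-sum algorithms [7]. Here the label classes may have different sizes, and a certificate must be the same on all outgoing links.

### A. Modified Distributed Algorithm

We make three changes to Algorithm 2.

**Records.** A HELLO packet carries only the epoch and the sender's label $a$. The receiver forms $(a,p,\lambda_j)$ from the number $p$ of the link on which the packet arrived.

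**Complete data.** Let $A_{ba}$ count the records from $a$ to $b$, and let $\Lambda=\operatorname{diag}(d_1,\dots,d_e)$. The data are complete if all labels $1,\dots,e$ have entries, the multigraph is strongly connected, and $(\Lambda-A)f=0$ has a positive solution.

In that case, the Perron–Frobenius theorem applied to $A\Lambda^{-1}$ shows that the right and left kernels of $\Lambda-A$ are each spanned by a positive vector. So there is a unique rational solution $(f,g,\hat q)$ of

$$(\Lambda-A)f=0,\qquad(\Lambda-A)g=\bar y-\hat q\mathbf 1,\qquad f_1=1,\quad g_1=0. \tag{3}$$

The node takes $\hat q$ as its estimate.

**Certificates.** Let $\sigma_a$ encode $(a,\hat q,f_a,g_a)$. By Cramer's rule, it has $O(e\log n+\log M)$ bits. The node offers $\sigma_{\lambda_j}$ in $e$ numbered pieces of nearly equal length, each marked with the epoch. For each record $(a,p,\lambda_j)$ used in (3), it expects all pieces of $\sigma_a$ on incoming link $p$.

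### B. Deterministic Convergence Analysis

**Proposition 4.** *Under interface (R), the modified algorithm satisfies the conclusions of Propositions 2 and 3.*

*Proof.* Lemmas 1 and 2 and part 1 of Lemma 3 have the same proofs. Lists still have at most $L$ packets, and each piece has $O(\log(nM))$ bits. It remains to establish Lemmas 4 and 5.

For Lemma 4, note that a link carries only one string per epoch. Different records into a node's label differ in the link number or in the expected string. They are therefore matched to different links. The first equation of (3) replaces (1), and again shows that all nodes are in one epoch and all links are matched. So $\hat q$ is common to all nodes. Summing the second equation over the nodes gives $\sum_j(y_j-\hat q)=0$.

For Lemma 5, the variables $e$, $R$ and $C$ of a settled network are constant for the same reason as before. Let $s_a=|\mathcal V_a|>0$. The incoming links of each node of $\mathcal V_b$ correspond bijectively to the records into $b$. Counting the links sent from $\mathcal V_a$ gives

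$$s_ad_a=\sum_{(a,p,b)\in R}s_b. \tag{4}$$

Thus $s$ is a positive left eigenvector of the irreducible matrix $A\Lambda^{-1}$, with eigenvalue $1$. By the Perron–Frobenius theorem, the common data are complete.

Suppose a node computed its certificate earlier in this epoch, from $R'\subseteq R$ and a positive vector $f'$. Its values and degrees were the final ones. By (3) and (4),

$$\sum_{(a,p,b)\in R'}s_bf'_a=\sum_b s_bd_bf'_b=\sum_{(a,p,b)\in R}s_bf'_a .$$

All terms are positive, so $R'=R$. Hence all nodes solved the same system (3). By part 1 of Lemma 3, every expected string is offered on the required link.

The proofs of Propositions 2 and 3 now apply unchanged. $\square$

## VIII. LIMITATIONS AND COMPARISONS

We first show that link numbers cannot be dispensed with.

**Proposition 5.** *Under interface (N), no deterministic anonymous algorithm reaches exact average consensus in all admissible executions. This holds even if the digraph is known and links only drop packets.*

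*Proof.* Take the complete digraph on five nodes, with values $(0,0,0,1,1)$ in one execution and $(0,0,1,1,1)$ in another. In both, each node has an in-neighbor of each value.

At each step, deliver to every node one copy of the packet just sent by the nodes of value $0$, if any, and one copy of the packet just sent by the nodes of value $1$, if any. By induction, the state of a node depends only on its value and the step, and it is the same in both executions.

For each receiver, sender value and packet, use the available links in turn for successive deliveries. Then all links are fair. The estimates agree in the two executions, but the averages are $2/5$ and $3/5$. $\square$

The counter is the only field of our packets whose size is not bounded in terms of the network. Some such field is necessary. The next result concerns directed rings, on which the three interfaces coincide.

**Proposition 6.** *Suppose a deterministic anonymous algorithm reaches exact average consensus and stops in every admissible execution on every directed ring with values in $\{0,1\}$. Then, for some $y\in\{0,1\}$, it uses infinitely many different packets across the admissible executions on the two-node ring with both values equal to $y$.*

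*Proof.* For some $y\in\{0,1\}$, a node of value $y$ that never receives anything transmits infinitely often. Otherwise, dropping everything would be admissible, and a node of value $0$ could not distinguish the rings $(0,0)$ and $(0,1)$. Fix such a $y$. Suppose that only a finite set $\Sigma$ of packets is used on the corresponding two-node ring.

A *run* specifies what a node of value $y$ receives at each step, and so determines what it sends. Call a run *self-fed* if each packet it receives was sent at an earlier step of the same run. Every finite prefix of a self-fed run occurs in an admissible execution on the two-node ring: both nodes follow the prefix, after which the links behave perfectly. Hence self-fed runs use only packets in $\Sigma$.

Say that a run $\beta$ *feeds* a run $\beta'$ if:

- each packet received in $\beta'$ was sent at an earlier step in $\beta$;
- the packets received infinitely often in $\beta'$ are exactly those sent infinitely often in $\beta$.

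In this case a fair link can join the two runs. Attribute each delivery to the latest earlier copy of that packet. Every copy is then delivered finitely often. So a cyclic sequence of runs, each feeding the next, is an admissible execution on a ring. A sequence of length one can be repeated twice.

We construct self-fed runs $\beta_1,\beta_2,\dots$. The run $\beta_1$ receives nothing. Given $\beta_i$, let $\Sigma_i\subseteq\Sigma$ be the set of packets it sends infinitely often. Choose $t_i>t_{i-1}$, with $t_0=0$, so that every packet ever sent in $\beta_i$ has been sent by step $t_i$. The run $\beta_{i+1}$ agrees with $\beta_i$ through step $t_i$. At each later step, it receives each packet of $\Sigma_i$ once.

Then $\beta_{i+1}$ is self-fed and $\beta_i$ feeds it. Also, $\Sigma_1\neq\emptyset$. There are two cases.

*Some $\Sigma_i$ is empty.* Then $\beta_i$ feeds $\beta_1$. The runs $\beta_1,\dots,\beta_i$ form an admissible execution in which the first node never stops.

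*No $\Sigma_i$ is empty.* Choose $i<j$ with $\Sigma_i=\Sigma_j$. Since $\beta_j$ agrees with $\beta_i$ through step $t_i$, it also feeds $\beta_{i+1}$. The runs $\beta_{i+1},\dots,\beta_j$ form an admissible execution in which no node stops.

Both cases contradict the hypothesis. $\square$

Duplication is essential to this obstruction.

**Proposition 7.** *Under interface (S) or (R), suppose all links are fair and each copy is delivered at most once. Then exact average consensus with stopping is achievable with $O(\log(nM))$-bit packets and $O(m\log(nM)+n^2\log n)$ bits of memory per node.*

*Proof.* Remove the counter, the step number and the list number from the algorithm. Each list now contains a single WAKE packet with no argument. A node earns one credit per WAKE received, up to a cap of $\mathcal D_j^++1$. It always finishes a list it has begun. An unsatisfied node begins new lists freely, while a satisfied node must spend $\mathcal D_j^++1$ credits on each.

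If some node is eventually always unsatisfied, fairness and strong connectivity make every node send infinitely many lists. This is a contradiction, as in Proposition 2. So all nodes are eventually always satisfied and exact.

From then on, count all credits together with all WAKE copies that are in transit or waiting to be sent. Deliveries and losses do not increase this count. Each new list decreases it by one. Hence only finitely many more lists are sent. The remaining variables, including the stored certificates, fit in the stated memory. $\square$

We claim no polynomial time bound for this variant.

**Remark 2.** On reliable links, Proposition 3 gives $O(nm\Delta)$ steps. The $O(nm^2)$ bounds in [1] use the assertion that a packet forwarded in round-robin order visits every node within $m^2$ steps. However, Algorithm 2 of [1] can take exponential time.

Consider the path $v_1\to\dots\to v_n$ with an additional link from each $v_i$, $i\ge2$, to $v_1$. Then $m=2n-2$. Let these additional links come first in the round-robin orders. Set $y_1=1$ and all other values to $0$. The unit mass of $v_1$ travels directly along the path, so the first packet received by $v_n$ gives it the estimate $1$. To obtain $1/n$, it needs a second packet.

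Let $x_i$ count the packets received by $v_i$ up to that time. For $2\le i<n$, node $v_i$ transmits at most $1+x_i$ times and sends only every second packet forward. Thus $x_i-1\ge2(x_{i+1}-1)$. Since $x_n\ge2$, we get $x_2>2^{n-2}$. Node $v_2$ receives at most one packet per step, so at least $2^{n-2}$ steps are needed.

## IX. CONCLUDING REMARKS

We have shown that deterministic anonymous nodes that know their out-degrees can compute the exact average and stop transmitting on any strongly connected digraph with fair links. They need neither acknowledgements nor a bound on the network size. Numbering the links at the senders or at the receivers is sufficient, while without numbering the task is impossible. Under duplication, stopping forces unbounded packets, and a counter of doubly logarithmic length is enough.

Our nodes store a description of the label graph, which takes considerably more memory than the few variables used in [1]. It remains open whether logarithmic memory per link suffices in this setting, and what the optimal number of steps is under bounded losses.

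## REFERENCES

[1] A. I. Rikos and C. N. Hadjicostis, "Event-triggered quantized average consensus via mass summation," arXiv:2003.14183, 2020.

[2] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, 2007.

[3] K. Cai and H. Ishii, "Quantized consensus and averaging on gossip digraphs," *IEEE Trans. Automatic Control*, 2011.

[4] J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Distributed anonymous discrete function computation," *IEEE Trans. Automatic Control*, 2011.

[5] A. I. Rikos, C. N. Hadjicostis, and K. H. Johansson, "Finite time exact quantized average consensus with limited resources and transmission stopping for energy-aware networks," arXiv:2110.00359, 2021.

[6] B. Gerencsér and J. M. Hendrickx, "Push sum with transmission failures," arXiv:1504.08193, 2015.

[7] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Automatic Control*, 2016.

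[8] E. Makridis et al., "Exact average consensus over unreliable directed networks with HARQ feedback: Almost-sure convergence and rate characterization," arXiv:2209.14699.

[9] J. Hu, K. H. Johansson, and A. I. Rikos, "Distributed coordination algorithms with efficient communication for open multi-agent systems with dynamic communication links and processing delays," arXiv:2603.08038, 2026.

[10] G. Viglietta, "History trees and their applications," arXiv:2404.02673, 2024.

[11] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson, "Synopsis diffusion for robust aggregation in sensor networks," *Proc. ACM SenSys*, 2004.

[12] M. K. Aguilera, W. Chen, and S. Toueg, "On quiescent reliable communication," *SIAM J. Computing*, 2000.

[13] A. Mazurkiewicz, "Distributed enumeration," *Information Processing Letters*, 1997.

[14] J. Chalopin and Y. Métivier, "An efficient message passing election algorithm based on Mazurkiewicz's algorithm," *Fundamenta Informaticae*, 2007.

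[15] P. Boldi and S. Vigna, "Fibrations of graphs," *Discrete Mathematics*, 2002.

[16] B. Charron-Bost and P. Lambein-Monette, "Know your audience: Communication model and computability in anonymous networks," brief announcement, *Proc. ACM PODC*, 2024.

[17] M. Yamashita and T. Kameda, "Leader election problem on networks in which processor identity numbers are not distinct," *IEEE Trans. Parallel and Distributed Systems*, 1999.

[18] L. Hella et al., "Weak models of distributed computing, with connections to modal logic," *Distributed Computing*, 2015.

[19] A. Korman, S. Kutten, and D. Peleg, "Proof labeling schemes," *Distributed Computing*, 2010.

[20] D.-W. Wang and L. D. Zuck, "Tight bounds for the sequence transmission problem," *Proc. ACM PODC*, 1989.

[21] C. Cachin, R. Guerraoui, and L. Rodrigues, *Introduction to Reliable and Secure Distributed Programming*, 2nd ed. Springer, 2011.
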